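# Hypo-Consistency of Posterior Densities: Monotone Posteriors and a Threshold at Brownian Motion

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Posterior consistency of a random density is studied in the topology of hypo-convergence. For the logistic fractional Brownian prior on $[0,1]$, the posterior hypo-converges to the upper density of the sampling distribution, whatever that distribution is, if and only if the Hurst index is at most $1/2$. Pólya trees on a cube, with nondecreasing parameters such that $\sum a_j^{-1/2}<\infty$, have the same property. The positive results rest on a comparison principle for priors on a compact sample space that satisfy a lattice condition. For these priors, altering $k$ of $n$ observations moves the posterior by at most $4k/n$ in the Wasserstein distance over $L_1$. If in addition the uniform support contains all positive continuous densities, the posterior is $L_1$-consistent at every density and hypo-consistent at every bounded density. No Kullback–Leibler condition is imposed.

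*Keywords:* CONSISTENCY; HYPO-CONVERGENCE; FKG INEQUALITY; ROBUSTNESS; GIBBS PHENOMENON.

## 1. INTRODUCTION

Salinetti (2003) proposed to prove posterior consistency by embedding the model in a compact space. She left open which embedding and which priors would serve beyond discrete and unimodal models, and suggested the upper semicontinuous (u.s.c.) functions with the topology of hypo-convergence. This topology accommodates jumps, zeros and poles. Unlike the Hellinger topology, it also controls the height and location of peaks.

Its use in constrained likelihood estimation is developed in Dong and Wets (2000) and Royset and Wets (2020). For posteriors there is an obstacle. A thin spike costs almost nothing in Kullback–Leibler divergence but changes the hypograph substantially, so Salinetti's separation condition (B) fails. Moreover, the compactification contains functions of integral greater than one, at which the likelihood exceeds its value at the truth.

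Existing theory does not remove this obstacle. Hellinger consistency results start from the Kullback–Leibler condition of Schwartz (1965); see Barron et al. (1999), Walker (2004), Tokdar and Ghosh (2007) and Bariletto et al. (2025). The supremum norm results of Giné and Nickl (2011), Castillo (2014, 2017) and Naulet (2022) give rates, but need a Hölder or smoother density, usually bounded away from zero.

We show that some classical priors are hypo-consistent under no assumption on the distribution of the i.i.d. observations. The reason is that, once the random density is multiplied by a gamma variable, a new observation can only raise its hypograph. The same fact makes the ordinary posterior robust to arbitrary contamination, a property that Baraud and Birgé (2020) obtain in general models by replacing the likelihood. We also show that, among fractional Brownian priors, hypo-consistency fails as soon as the paths are smoother than Brownian paths.

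Section 2 fixes the setting. Section 3 proves the comparison principle and gives examples. Section 4 uses it to remove the exceptional set from Doob's theorem. Section 5 treats arbitrary distributions, Section 6 establishes the threshold, and Section 7 concludes.

## 2. PROBLEM SETTING

Let $E$ be a compact metric space with a Borel probability $\lambda$. Fix nested finite Borel partitions whose cells have positive measure and whose largest diameter tends to zero. Let $B$ be the uniform closure of the corresponding step functions. It is a separable Banach space containing $C(E)$, and its norm $\|\cdot\|_\infty$ equals the essential supremum norm. We order $B$ pointwise.

The prior $\Pi$ is the law of $f=e^W/\int e^W d\lambda$, where $W$ is a random element of $B$. For a sample $\mathbf x=(x_1,\dots,x_n)$, $n\ge1$, the posterior is
$$\Pi_{\mathbf x}(df)\propto\prod_{i=1}^n f(x_i)\,\Pi(df).$$
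The normalizing constant is always assumed finite. We write $\Pi_n$ when the sample consists of $X_1,\dots,X_n$, i.i.d. with law $P$.

Two conditions on the prior will be used.

**(S)** The support of $\Pi$ in $B$ contains every strictly positive continuous density.

**(L)** $W$ is the a.s. uniform limit of random step functions $W_m$, each on one of the fixed partitions, with the following property. The differences between the values $v_1,\dots,v_k$ of $W_m$ have a Lebesgue density on $\mathbb R^{k-1}$ which, written as a function $r_m(v)$ invariant under adding a constant to $v$, satisfies
$$r_m(v\vee v')\,r_m(v\wedge v')\ge r_m(v)\,r_m(v'),\qquad v,v'\in\mathbb R^k. \tag{1}$$

Every probability $P$ on $E$ has an *upper density*
$$p^*(x)=\inf\{a\ge0:\ P\le a\lambda\text{ on some neighborhood of }x\}\in[0,\infty].$$
This function is u.s.c., and a countable covering shows that $P\le a\lambda$ on $\{p^*<a\}$. Hence $p\le p^*$ a.e. whenever $P$ has a density $p$. If $p$ is u.s.c., then also $p^*\le p$ everywhere, so $p^*$ is the smallest u.s.c. version of $p$.

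The posterior is *hypo-consistent at $P$* if, $P^\infty$-a.s.,
$$\Pi_n\big(\sup_C f\ge a\big)\to0\quad\text{for all closed } C\text{ and } a>\max_Cp^*, \tag{2}$$
$$\Pi_n\big(\sup_U f\le a\big)\to0\quad\text{for all open } U\text{ and } 0\le a<\sup_Up^*. \tag{3}$$
This is consistency at $p^*$ in the hypo-topology, with $f$ identified with its u.s.c. regularization. Equivalently, the posterior hypograph eventually misses each compact set missed by the hypograph of $p^*$, and hits each open set hit by it, with probability tending to one. Since $E$ has a countable base, it suffices to prove (2) and (3) almost surely for each fixed set and level.

**Proposition 2.1.** *If the posterior of $f\lambda$ is a.s. consistent at $P$ in the weak topology, then (3) holds.*

*Proof.* If $a<\sup_Up^*$, the inequality $P\le a\lambda$ fails on $U$. So some continuous $g\ge0$ vanishing off $U$ has $\int g\,dP>a\int g\,d\lambda$. On a weak neighborhood of $P$ we then have $\int gf\,d\lambda>a\int g\,d\lambda$, which forces $\sup_Uf>a$. $\square$

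The main task is therefore (2), the exclusion of spurious peaks.

## 3. MONOTONE POSTERIORS

Let $M$ be the $\sigma$-finite law of $W+c$, where the constant $c$ has Lebesgue measure on $\mathbb R$. It is unchanged if a random constant is subtracted from $W$. Define
$$Q_{\mathbf x}(dV)\propto\exp\Big\{\sum_{i=1}^nV(x_i)-\int e^Vd\lambda\Big\}M(dV).$$
Writing $V=\log f+c$ shows that under $Q_{\mathbf x}$
$$e^V=\Gamma_nf,\qquad f\sim\Pi_{\mathbf x},\quad\Gamma_n\sim\text{Gamma}(n,1)\text{ independent of }f. \tag{4}$$
Related ways of removing the normalization appear in Silverman (1982) and James et al. (2009).

For probabilities on $B$, write $Q\preceq Q'$ if $\int F\,dQ\le\int F\,dQ'$ for all bounded increasing Borel $F$. This is equivalent to the existence of a coupling with $V\le V'$ (Kamae et al., 1977). A probability is *associated* if any two such functions have nonnegative covariance.

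Association can be checked on continuous functions. Indeed, the indicator of a closed increasing set $A$ is the limit of the increasing functions $(1-j\,\mathrm{dist}(\cdot,A))_+$. An increasing Borel set is approximated from inside by sums of a compact set and the positive cone, and these are closed.

By truncation, reweighting an associated law by an integrable increasing function moves it up in the order $\preceq$. A decreasing weight moves it down.

**Proposition 3.1.** *Assume (L). Let $\phi(z,v)$ be Borel, continuous in $v$, bounded below, and bounded when $v$ is bounded. If $n\ge1$ and the measure*
$$\exp\Big\{\sum_{i=1}^nV(x_i)-\int\phi(z,V(z))\,\lambda(dz)\Big\}M(dV)$$
*is finite, then its normalization is associated.*

*Proof.* Let $\chi:\mathbb R\to[0,1]$ be continuous with compact support, and let $T(V)$ be the exponential above multiplied by $\prod_i\chi(V(x_i))$. Let $M_m$ be the law of $W_m+c$. It has Lebesgue density $r_m$ on $\mathbb R^k$.

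On step functions, $T$ is a product of functions of single coordinates, so $Tr_m$ satisfies (1). A density satisfying (1) is associated: this is the FKG inequality (Fortuin et al., 1971; for densities, Karlin and Rinott, 1980). Thus, for bounded continuous increasing $F_1,F_2$,
$$\int F_1F_2T\,dM_m\int T\,dM_m\ge\int F_1T\,dM_m\int F_2T\,dM_m .$$

For bounded continuous $F$, the map $w\mapsto\int (FT)(w+c)\,dc$ is bounded and continuous on $B$, because $T$ is bounded and $\chi$ confines $c+w(x_1)$ to a fixed interval. The inequality therefore passes from $M_m$ to $M$. Finally let $\chi\uparrow1$. $\square$

Total positivity has long been used to show that a posterior increases with the *values* of the observations (Whitt, 1979; Karlin and Rinott, 1980). Here the relevant order on samples is inclusion, counting multiplicities.

**Theorem 3.2.** *Under (L), if $\mathbf x$ is a subsample of $\mathbf x'$, then $Q_{\mathbf x}\preceq Q_{\mathbf x'}$.*

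*Proof.* By Proposition 3.1 with $\phi(z,v)=e^v$, each $Q_{\mathbf x}$ is associated. Adding the observation $y$ reweights it by the increasing function $e^{V(y)}$. $\square$

Order-preserving maps that conserve mass are $L_1$-contractions (Crandall and Tartar, 1980). The next result adapts that idea. Let $\mathcal W(\Pi',\Pi'')$ be the infimum of $\mathbb E\|f'-f''\|_1$ over couplings of $\Pi'$ and $\Pi''$.

**Theorem 3.3.** *Assume (L) and let $\mathbf x$ be any sample of size $n$. If $\mathbf x'$ is obtained by adding $k$ observations, then $\mathcal W(\Pi_{\mathbf x},\Pi_{\mathbf x'})\le2k/n$. If it is obtained by replacing $k$ observations, then $\mathcal W(\Pi_{\mathbf x},\Pi_{\mathbf x'})\le4k/n$.*

*Proof.* In the first case, Theorem 3.2 and (4) give a coupling with $\Gamma_nf\le\Gamma_{n+k}f'$. Integration gives $\Gamma_n\le\Gamma_{n+k}$, and
$$\|f-f'\|_1=2\int(f-f')_+\,d\lambda\le2\Big(1-\frac{\Gamma_n}{\Gamma_{n+k}}\Big)\le2(\log\Gamma_{n+k}-\log\Gamma_n).$$
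The expectation of the last term is $2\sum_{j=n}^{n+k-1}1/j\le2k/n$. In the second case, both samples are subsamples of one sample of size $n+k$. $\square$

**Example 1.** [*Logistic Gaussian priors*] These priors go back to Leonard (1978) and Lenk (1988). Let $E=[0,1]$ with Lebesgue measure. Let $W$ be centred Gaussian with $R(x,y)=\mathbb E(W(x)-W(y))^2=\gamma(|x-y|)$, where for some $s>0$ either

- $\gamma(t)=s^2t^{2H}$ with $0<H\le1/2$ (fractional Brownian motion), or
- $\gamma(t)=s^2(1-e^{-\kappa t})$ with $\kappa>0$ (stationary Ornstein–Uhlenbeck process, for which we put $H=1/2$).

Let $\mathcal E(g)$ be the infimum over constants $c$ of the squared Cameron–Martin norm of $g-c$. For fractional Brownian motion on the whole line, with any $0<H<1$, the spectral representation gives
$$\mathcal E(g)\propto\int|\xi|^{2H-1}|\widehat{g'}(\xi)|^2d\xi . \tag{5}$$
For $H=1/2$ this is a multiple of $\int g'^2$. For $H<1/2$ it is a multiple of $\iint(g(x)-g(y))^2|x-y|^{-2-2H}dx\,dy$. In the Ornstein–Uhlenbeck case, with $\beta=\kappa^2\lambda+\kappa(\delta_0+\delta_1)$,
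$$\mathcal E(g)\propto\int_0^1 g'^2+\frac1{2\beta(E)}\iint(g(x)-g(y))^2\beta(dx)\beta(dy).$$
In all three cases, a pointwise inequality between the integrands gives
$$\mathcal E(g\vee \tilde g)+\mathcal E(g\wedge \tilde g)\le\mathcal E(g)+\mathcal E(\tilde g).$$

Let $W_m$ equal $W(t_j)$ on the $j$th cell, where $t_j$ is a point of that cell. Then
$$r_m(v)\propto\exp\big(-\tfrac12\min\{\mathcal E(g):g(t_j)=v_j\ \text{for all } j\}\big).$$
Applying the preceding inequality to the minimizers for $v$ and $v'$ proves (1). Condition (S) holds because all smooth functions have finite $\mathcal E$ after a suitable extension. The normalizing constants are finite by Fernique's theorem.

**Example 2.** [*Pólya trees*] Let $E=[0,1]^d$ with Lebesgue measure, and bisect the coordinates in turn. Each cell of level $j-1$ divides its mass between its halves by an independent $\text{Beta}(a_j,a_j)$ variable. Assume that $(a_j)$ is positive and nondecreasing, and satisfies the condition $\sum a_j^{-1/2}<\infty$ of Lavine (1994). Let $Y_j(x)$ be the fraction given to the level $j$ cell containing $x$, and put $W_m=\sum_{j\le m}\log(2Y_j)$.

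For a cell $A$, let $S_A$ be the sum of $e^{v_i}$ over the level $m$ cells inside it. If $A',A''$ are its halves, the map
$$(\log S_{A'},\log S_{A''})\mapsto(\log (S_{A'}/S_{A''}),\log S_A)$$
has unit Jacobian. Hence
$$r_m(v)\propto\prod_{j=0}^{m-1}\ \prod_{A\text{ of level }j}\big(S_{A'}S_{A''}/S_A^2\big)^{a_{j+1}} .$$
Every $S_A$ involving more than one coordinate has a negative total exponent, and the mixed second derivatives of $\log S_A$ are nonpositive. This proves (1).

For uniform convergence, let $Y\sim\text{Beta}(a,a)$ with $a\ge4$. The convex function $t\mapsto\log \mathbb E(2Y)^t$ vanishes at $0$ and $1$. Its second derivative is at most $(\log\Gamma)''(a+t)=O(1/a)$ for $|t|\le a/2$. It is therefore at most $c_0t^2/a$ for $1\le|t|\le a/2$, with $c_0$ universal.

Apply Markov's inequality with $t=\pm a_{2^k}^{1/2}$ and sum over fewer than $2^{2^{k+1}}$ cells. For large $k$,
$$\Pr\big(\|W_{2^{k+1}-1}-W_{2^k-1}\|_\infty>(c_0+3)2^ka_{2^k}^{-1/2}\big)\le2e^{-2^k}.$$
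By Cauchy condensation and Borel–Cantelli, $W_{2^k-1}$ converges uniformly a.s. Its limit $W$ is the log density of the tree, so (L) holds.

Condition (S) follows because $r_m>0$ and the remainder $W-W_m$ is independent of $W_m$. Finally, $\mathbb Ef(x)^n\le\exp(n^2\sum1/a_j)$, so the normalizing constants are finite by Hölder's inequality.

## 4. POSTERIOR CONSISTENCY AT EVERY DENSITY

Call a density $q\in B$ *regular* if, under sampling from $q$, almost surely $\Pi_n(\|f-q\|_\infty>\epsilon)\to0$ for all $\epsilon>0$. The space $B$ is Polish, and distinct densities in $B$ define distinct distributions. By Doob's (1949) theorem, $\Pi$-almost every $q$ is therefore regular.

Under (S), every positive continuous density is thus a uniform limit of regular densities, and every density is an $L_1$-limit of them. In general this says nothing about consistency at the limit. Under (L) it is enough.

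Let $\|\cdot\|_1$ also denote the total variation norm of a signed measure, and define the risk
$$\mathcal R_n(P)=\mathbb E_P\int\|f\lambda-P\|_1\,\Pi_n(df).$$

**Theorem 4.1.** *Assume (L).*

*(i) For every probability $P$, every density $q$ and every $n$,*
$$\mathcal R_n(P)\le3\|P-q\lambda\|_1+\mathcal R_n(q\lambda).$$

*(ii) If (S) also holds, then under sampling from any density $p$,*
$$\int\|f-p\|_1\,\Pi_n(df)\to0\quad\text{a.s.}$$
*If, for each $n$, at most $\eta n$ observations are replaced in an arbitrary data-dependent way, the upper limit is a.s. at most $4\eta$.*

*Proof.* Put $\delta=\|P-q\lambda\|_1$. Take i.i.d. pairs $(X_i,Y_i)$ with marginals $P$ and $q\lambda$ and with $\Pr(X_i\ne Y_i)=\delta/2$. Let $k_n$ count the disagreements among the first $n$ pairs. Theorem 3.3 gives
$$\int\|f\lambda-P\|_1\,d\Pi_{X_1,\dots,X_n}\le\delta+\frac{4k_n}n+\int\|f-q\|_1\,d\Pi_{Y_1,\dots,Y_n}.$$
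Taking expectations proves (i).

If $q$ is regular, the right side tends a.s. to $3\delta$. When $P$ has a density, $\delta$ can be made arbitrarily small, which proves the first part of (ii). The second part follows from Theorem 3.3. $\square$

*Remark* - If $\int p\log p\,d\lambda=\infty$, then $p$ has infinite Kullback–Leibler divergence from every bounded density. Theorem 4.1 thus covers densities at which Schwartz's condition fails for every prior considered here.

**Theorem 4.2.** *Under (L) and (S), the posterior is hypo-consistent at every distribution with a bounded density.*

*Proof.* Theorem 4.1 and Proposition 2.1 give (3). To prove (2), choose $b>\max_Cp^*$ and $\epsilon>0$ with $b+4\epsilon=a$.

The closed set $\{p^*\ge b\}$ is disjoint from $C$, and $p^*$ is bounded. So there is a positive continuous $g\ge p^*$ equal to $b$ on $C$. Put $c=\int(g+\epsilon)\,d\lambda$ and choose a regular $q$ with $\|cq-(g+\epsilon)\|_\infty<\epsilon$. Then
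$$p\le cq\ \text{ a.e.},\qquad c\sup_Cq\le b+2\epsilon .$$

Let $Y_1,Y_2,\dots$ be i.i.d. with density $q$, and retain $Y_i$ with probability $p(Y_i)/(cq(Y_i))$. The retained points $X_1,X_2,\dots$ are i.i.d. with density $p$. The index $N_n$ of the $n$th retained point satisfies $N_n/n\to c$ a.s. The event $A_n=\{\sup_Ce^V>n(b+3\epsilon)\}$ is increasing, so Theorem 3.2 gives
$$Q_{X_1,\dots,X_n}(A_n)\le Q_{Y_1,\dots,Y_{N_n}}(A_n).$$

The right side tends to zero a.s., by (4) and the regularity of $q$. Since $\Gamma_n/n\to1$ in probability, applying (4) to the left side yields (2). $\square$

*Remark* - The proof explains why u.s.c. functions are the natural limits. Comparison bounds the posterior by every continuous majorant of $p$, and $p^*$ is the infimum of these majorants.

## 5. HYPO-CONSISTENCY AT EVERY DISTRIBUTION

When $P$ has a pole or a singular part, no regular density dominates it. We must show that a concentration of observations in one place cannot create a peak elsewhere. For Gaussian priors this follows from a second comparison, valid for every sample.

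Let $W$ be as in Example 1. Let $m$ be a Borel function on $[0,1]$ bounded away from zero and infinity, and put $\mu=m\lambda$. Consider
$$N_0(dV)\propto\exp\Big\{-\frac12\int V^2d\mu\Big\}M(dV).$$
Write $V=W^\circ+c$, where $W^\circ$ is $W$ minus its $\mu$-average. Under $N_0$ the two terms are independent and centred Gaussian, and $c$ has variance $1/\mu(E)$.

Let $Z\sim N_0$, let $G$ be its covariance function, and put $K(x,dy)=G(x,y)\mu(dy)$. Since $\int V d\mu=c\,\mu(E)$, we have $K(x,E)=1$.

**Proposition 5.1.** *For every sample, $Q_{\mathbf x}\preceq N$, where $N$ is the law of the process*
$$Z(x)+\int\log m(y)\,K(x,dy)+\sum_{i=1}^nG(x,x_i)-1. \tag{6}$$
*Moreover $G\ge0$, and for all $x,z$ and every nondegenerate interval $I\subset[0,1]$ containing $x$,*
$$0\le G(x,x)-G(x,z)\le R(x,z), \tag{7}$$
$$\int R(x,y)K(x,dy)\le4G(x,x),\qquad G(x,x)\le\gamma(|I|)+\frac1{\mu(I)}. \tag{8}$$

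*Proof.* Put $u=V-\log m$ and define
$$N(dV)\propto\exp\Big\{\sum_iV(x_i)-\int(u+u^2/2)\,d\mu\Big\}M(dV).$$
This is $N_0$ reweighted by $\exp\int V d\nu$, with $\nu=\sum_i\delta_{x_i}+(\log m-1)\mu$. By the Cameron–Martin formula it is the law of (6).

By Proposition 3.1, $N$ is associated, so $G\ge0$. Furthermore,
$$\frac{dQ_{\mathbf x}}{dN}\propto\exp\Big\{-\int(e^u-1-u-u^2/2)\,d\mu\Big\}.$$
The integrand has derivative $e^u-1-u\ge0$. The weight is therefore decreasing in $V$, and $Q_{\mathbf x}\preceq N$.

Now fix $x,z$ and let
$$g_z(y)=\mathrm{Cov}\big(W(z)-W(x),W(y)-W(x)\big)=\tfrac12\{R(x,z)+R(x,y)-R(y,z)\}.$$
Represent $V$ as $W-W(x)+c$. Apply Gaussian integration by parts to the variable $W(z)-W(x)$ and the functional $V(x)\exp(-\frac12\int V^2d\mu)$, and integrate over $c$. Since $g_z(x)=0$, the result is
$$G(x,x)-G(x,z)=\int g_z(y)\,K(x,dy).$$

The function $\gamma$ is concave and increasing, so $R$ is a metric and $0\le g_z\le R(x,z)$. This proves (7). Monotonicity of $\gamma$ also gives $g_0(y)+g_1(y)\ge R(x,y)/2$, which proves the first part of (8). The second part follows from
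$$1\ge K(x,I)\ge\{G(x,x)-\gamma(|I|)\}\,\mu(I).\qquad\square$$

**Theorem 5.2.** *For the priors of Examples 1 and 2, the posterior is a.s. weakly consistent and hypo-consistent at every probability $P$ on $E$.*

*Proof.* *Example 1, proof of (2).* Choose $b\in(\max_Cp^*,a)$ and $0<\rho<1$ such that $p^*<b$ on $D=\{y:\mathrm{dist}(y,C)\le\rho\}$. Then $P\le b\lambda$ on $D$. Both $D$ and its complement are finite unions of nondegenerate intervals. Apply Proposition 5.1 with
$$m=nb\ \text{ on }D,\qquad m=n^{2+1/H}\ \text{ off }D .$$
In (8), use intervals of length $n^{-1/(2H+1)}$ inside $D$ and of length $n^{-1/H}$ outside it. This gives
$$\sup_{x\in D}G(x,x)\le\tau_n=O(n^{-2H/(2H+1)}),\qquad\sup_{y\notin D}G(y,y)=O(n^{-2}).$$
We bound the terms of (6) uniformly over $x\in C$.

By (7), $\mathbb E(Z(x)-Z(z))^2\le2R(x,z)$. Since the variance on $C$ is at most $\tau_n$, Dudley's entropy bound gives $\mathbb E\sup_C|Z|\to0$.

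By (8), $K(x,D^c)\le4\tau_n/\gamma(\rho)$. The integral in (6) is therefore $\log(nb)+O(\tau_n\log n)$.

By (7) and symmetry, the observations outside $D$ contribute $O(1/n)$ to the sum in (6). The remaining part,
$$S(x)=\sum_iG(x,X_i)1_D(X_i),$$
has mean at most $K(x,D)\le1$, and its terms lie in $[0,\tau_n]$. For $0<\epsilon<1$, Bernstein's inequality gives
$$\Pr(S(x)>1+\epsilon)\le\exp\{-\epsilon^2/(3\tau_n)\}.$$
Cauchy–Schwarz gives $|S(x)-S(z)|\le n(2R(x,z)\tau_n)^{1/2}$. A net of $C$ with mesh $n^{-2/H}$ and Borel–Cantelli then show that $\limsup_n\sup_CS\le1$ a.s.

Consequently, a.s. and for every $\epsilon>0$,
$$Q_{X_1,\dots,X_n}\big(\sup_CV>\log(nb)+\epsilon\big)\to0 .$$
By (4), this proves (2) for every $P$.

*Example 1, weak consistency.* Let $U$ be open and $F\subset U$ closed with $P(F)>0$. The observations falling in $F$ form a sample from $P(\cdot\mid F)$, of size $nP(F)+o(n)$. The upper density of that law vanishes on $U^c$. By (2), the posterior given this subsample has $\int_Uf\,d\lambda\to1$ in probability.

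Apply Theorem 3.2 to the increasing functional $\int_Ue^Vd\lambda$. For every $\epsilon>0$ we get
$$\Pi_n\Big(\int_Uf\,d\lambda<P(F)-\epsilon\Big)\to0\quad\text{a.s.}$$
By inner regularity, $P(F)$ may be replaced by $P(U)$. Countably many such conditions generate the weak neighborhoods of $P$. So the posterior is weakly consistent, and Proposition 2.1 gives (3).

*Example 2.* By beta conjugacy, almost surely the posterior mass $\int_Af\,d\lambda$ of each cell $A$ converges in probability to $P(A)$. This gives weak consistency and (3).

For (2), cover $C$ by finitely many cells, of a level divisible by $d$, on which $P\le b\lambda$ for some $b<a$. After rescaling such a cell $A$, the normalized restriction of $f$ to $A$ is again a tree as in Example 2, updated by the observations in $A$.

If $P(A)>0$, Theorem 4.2 bounds the supremum of this normalized density by $b\lambda(A)/P(A)+o(1)$ in posterior probability. Hence $\sup_Af\le b+o(1)$. If $P(A)=0$, the normalized density keeps its prior law while the mass of $A$ tends to zero, so $\sup_Af\to0$. $\square$

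## 6. THE THRESHOLD AT BROWNIAN MOTION

Let $W$ now be fractional Brownian motion on $\mathbb R$ with $1/2<H<1$, and build the prior from its restriction to $[0,1]$. Let $P$ have the u.s.c. density
$$p=\tfrac12\,1_{[0,1/2)}+\tfrac32\,1_{[1/2,1]}.$$
Here $p=p^*$. Condition (S) holds, and $p$ is in the Kullback–Leibler support of the prior. We show that the posterior nevertheless overshoots, as Fourier sums do in the Gibbs phenomenon.

Put $\alpha=2H+1$ and $h=n^{-1/\alpha}$, so that $nh=h^{-2H}\ge1/h$. In this section we subtract $\log n$ from $V$, so that $e^V=(\Gamma_n/n)f$ on $[0,1]$, and we regard $V=W+c$ as defined on the whole line. Set
$$u=V-\log p,\qquad J=\int(e^u-1-u)\,dP,\qquad\nu=\sum_{i=1}^n\delta_{X_i}-nP .$$
The conditional law of $V$ is then $Q\propto\exp(\int u\,d\nu-nJ)\,M$. The symbols $O_P$ and $o_P$ refer to the joint law of the observations and $V$.

**Proposition 6.1.** *We have $J=O_P(h)$. If $\zeta_n$ are nonrandom linear functionals of the increments of $W$ with bounded prior variances, then $\zeta_n=O_P(\sqrt{nh})$.*

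*Proof.* Choose $\theta>0$ with $\mathbb Ee^{2\theta\zeta_n^2}\le2$ under the prior. By Markov's inequality it suffices to show that
$$\log\frac{\int\exp(\int u\,d\nu-nJ/2+\theta\zeta_n^2)\,dM}{\int\exp(\int u\,d\nu-nJ)\,dM}\le O_P(nh). \tag{9}$$

*Denominator.* Extend $\log p$ by constants to $\mathbb R$, and smooth its jump at scale $h$ to obtain $\ell_h$. By (5), $\mathcal E(\ell_h)=O(h^{-2H})=O(nh)$. The small ball estimate of Monrad and Rootzén (1995) states that
$$-\log\Pr\big(\sup_{[0,1]}|W|\le\epsilon\big)=O(\epsilon^{-1/H}).$$
A Cameron–Martin shift by $g$ reduces the probability of a centred ball by at most the factor $\exp(-\|g\|^2/2)$, where $\|g\|$ is the Cameron–Martin norm. Hence the set $S=\{\sup_{[0,1]}|V-\ell_h|\le h^H\}$ has $\log M(S)\ge-O(nh)$.

On $S$, the function $u$ is uniformly bounded, and both $\int u^2dP$ and $J$ are $O(h)$. Let $u_S$ be the $M$-average of $u$ over $S$. By Jensen's inequality, the logarithm of the denominator is at least $\int u_S\,d\nu-O(nh)$. The variable $\int u_S\,d\nu$ is centred with variance $O(nh)$.

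*Numerator.* Divide $[0,1]$ into $2\lceil1/h\rceil$ equal intervals, on each of which $p$ is constant. Let $\bar W$ be the step function of interval averages of $W$, and let $\xi=\nu(A)/(nP(A))$ on each interval $A$. Then
$$\int u\,d\nu=\int(W-\bar W)\,d\nu+n\int\xi u\,dP .$$

Binomial bounds give $\|\xi\|_\infty=o_P(1)$ and $n\int\xi^2dP=O_P(1/h)$. For $|\xi|\le1/8$, maximizing over $u$ gives
$$\xi u-\tfrac14(e^u-1-u)\le4\xi^2 .$$
Also $J\ge e^{\bar u}-1-\bar u$ with $\bar u=\int u\,dP$, so $\int e^{-nJ/4}dc$ is bounded uniformly in $W$ and $n$.

Let $v_n$ be the prior variance of $\int(W-\bar W)\,d\nu$ for fixed observations. By Cauchy–Schwarz, on $\{\|\xi\|_\infty\le1/8\}$ the logarithm of the numerator is at most
$$O(1)+4n\int\xi^2dP+v_n .$$
By Fubini, $\mathbb Ev_n\le n\,\mathbb E\int(W-\bar W)^2dP=O(nh^{2H})=O(1/h)$. Since $1/h\le nh$, (9) follows. $\square$

In particular $J\to0$, so the posterior is $L_1$-consistent at $p$ in probability.

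**Theorem 6.2.** *Let $1/2<H<1$ and let $p$ be the step density above. For every $\eta>0$ there is $\epsilon>0$ such that*
$$\liminf_{n\to\infty}\ \mathbb E_P\,\Pi_n\big(\sup f>\tfrac32+\epsilon\big)\ge1-\eta .$$

*Proof.* Take a nonzero smooth $\Phi\ge0$ supported in $(1,2)$. Define $\psi$ by $\hat\psi(\omega)=c_H|\omega|^\alpha\hat\Phi(\omega)$. By the spectral representation of $W$, the constant $c_H>0$ can be chosen so that $\mathrm{Cov}(W(t),\int\psi W)=\Phi(t)$.

The function $\psi$ is bounded and has integral zero. For $t\notin[1,2]$, Fourier inversion gives
$$\psi(t)=-c_H\frac{\Gamma(1+\alpha)\sin(\pi\alpha/2)}{\pi}\int\frac{\Phi(y)}{|t-y|^{1+\alpha}}\,dy>0 .$$
The sign is positive because $2<\alpha<3$. Define $\delta>0$ by $3\delta=(\log3)\int_{-\infty}^0\psi$.

Fix $T\ge1$ and put
$$b=Th,\qquad\varphi(x)=\Phi\Big(\frac{x-1/2}b\Big),\qquad A=\int\psi(t)\,V(\tfrac12+bt)\,dt .$$
We bound $A$ from above, and then from below on the event that there is no overshoot.

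*Upper bound.* On $|t|\le1/(2b)$, write $V=\log p+u$. Since $\int\psi=0$, the contribution of $\log p$ tends to $-3\delta$. For a suitable constant $c_1$,
$$|u|\le\delta/\|\psi\|_1+c_1(e^u-1-u).$$
So $u$ contributes at most $\delta+c_2J/b$, where $c_2$ does not depend on $T$.

On $|t|>1/(2b)$, write $V=(W-\int W dP)+\int VdP$. Since $J\to0$, we have $\int VdP=O_P(1)$. Since $\psi(t)=O(|t|^{-1-\alpha})$, this range contributes $b^\alpha\{\zeta_n+O_P(1)\}$, with $\zeta_n$ as in Proposition 6.1. As $b^\alpha=T^\alpha/n$, this is $o_P(1)$. Thus
$$A\le-2\delta+\frac{c_2}T\,\frac Jh+o_P(1). \tag{10}$$

*Lower bound.* Put $\Xi=b^{-2H}A$. By self-similarity, under the prior
$$\mathrm{Cov}(W(x)-W(x'),\Xi)=\varphi(x)-\varphi(x'),\qquad\mathrm{Var}\,\Xi=O(nh).$$
The Cameron–Martin substitution $V\mapsto V+\sigma\varphi$ in the normalizing constant of $Q$ gives
$$\int\exp\Big\{\sigma\sum_i\varphi(X_i)-n\int_0^1e^V(e^{\sigma\varphi}-1)\,dx-\sigma\Xi-\frac{\sigma^2}2\mathrm{Var}\,\Xi\Big\}\,dQ=1 .$$
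Take $\sigma=(nh)^{-1/2}$. By Markov's inequality the exponent is bounded above in probability.

Since $p=3/2$ on the support of $\varphi$,
$$\sum_i\varphi(X_i)=\tfrac32\,nb\int\Phi+O_P(\sqrt{nh}).$$
On the event $\Omega_n=\{\sup_{[0,1]}e^V\le\frac32+2\epsilon\}$,
$$n\int_0^1e^V(e^{\sigma\varphi}-1)\,dx\le\sigma(\tfrac32+2\epsilon)\,nb\int\Phi+O(1).$$
Hence $\Xi\ge-2\epsilon nb\int\Phi-O_P(\sqrt{nh})$ on $\Omega_n$. Multiplying by $b^{2H}=T^{2H}/(nh)$, we obtain on $\Omega_n$
$$A\ge-2\epsilon T^\alpha\int\Phi-o_P(1). \tag{11}$$

*Conclusion.* By Proposition 6.1, choose $T$ so that $\limsup\Pr(c_2J/(Th)>\delta)\le\eta$. Then choose $\epsilon$ with $2\epsilon T^\alpha\int\Phi<\delta$. Comparing (10) and (11) gives $\limsup\Pr(\Omega_n)\le\eta$. Since $\Gamma_n/n\to1$ in probability, the theorem follows. $\square$

Theorem 6.2 contradicts (2) for $C=[0,1]$. Together with Theorem 5.2 it gives the announced dichotomy.

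**Theorem 6.3.** *For the logistic fractional Brownian prior on $[0,1]$ with index $0<H<1$, the following are equivalent:*

*(i) $H\le1/2$;*

*(ii) the posterior is hypo-consistent at every probability on $[0,1]$;*

*(iii) the posterior is hypo-consistent at every u.s.c. density bounded away from zero and infinity.*

## 7. SOME CONCLUSIONS AND POSSIBLE DEVELOPMENTS

For the priors of Examples 1 and 2, the compact space proposed by Salinetti contains a posterior limit for every sampling distribution, and that limit is the upper density. Theorem 6.2 shows that a restriction on the prior is needed. Kullback–Leibler support, even together with $L_1$-consistency in probability, is not sufficient at a density taking only two values.

Hypo-consistency has the usual consequences for optimization. By (2) and (3), the posterior of $\sup f$ concentrates at $\max p^*$, finite or not. If an open set $U$ contains all maximizers of $p^*$, then $\Pi_n(\sup_{U^c}f<\sup f)\to1$ a.s. For these priors, the posterior of the mode is therefore consistent whenever the upper density has a unique maximizer, with no shape or smoothness assumption.

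The results have limits. They concern compact sample spaces and give no rate of hypo-convergence. For a general prior satisfying (L) and (S), hypo-consistency has been proved only at bounded densities. Kernel mixtures are not covered. Finally, our priors are specified through the log density, whereas Salinetti suggested specifying the Choquet capacity of the hypograph. It remains to find a condition on the prior capacity that implies the monotonicity of Theorem 3.2.

## REFERENCES

- Baraud, Y. and Birgé, L. (2020). Robust Bayes-like estimation: Rho-Bayes estimation. *Ann. Statist.* **48**, 3699–3720.
- Bariletto, N., Flores, B. and Walker, S. G. (2025). Posterior consistency in parametric models via a tighter notion of identifiability. arXiv:2504.11360.
- Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* **27**, 536–561.
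- Castillo, I. (2014). On Bayesian supremum norm contraction rates. *Ann. Statist.* **42**, 2058–2091.
- Castillo, I. (2017). Pólya tree posterior distributions on densities. *Ann. Inst. H. Poincaré Probab. Statist.* **53**, 2074–2102.
- Crandall, M. G. and Tartar, L. (1980). Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.* **78**, 385–390.
- Dong, M. X. and Wets, R. J.-B. (2000). Estimating density functions: a constrained maximum likelihood approach. *J. Nonparametr. Statist.* **12**, 549–595.
- Doob, J. L. (1949). Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*. Paris: CNRS, 23–27.
- Fortuin, C. M., Kasteleyn, P. W. and Ginibre, J. (1971). Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.* **22**, 89–103.
- Giné, E. and Nickl, R. (2011). Rates of contraction for posterior distributions in $L^r$-metrics, $1\le r\le\infty$. *Ann. Statist.* **39**, 2883–2911.
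- James, L. F., Lijoi, A. and Prünster, I. (2009). Posterior analysis for normalized random measures with independent increments. *Scand. J. Statist.* **36**, 76–97.
- Kamae, T., Krengel, U. and O'Brien, G. L. (1977). Stochastic inequalities on partially ordered spaces. *Ann. Probab.* **5**, 899–912.
- Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities, I. *J. Multivariate Anal.* **10**, 467–498.
- Lavine, M. (1994). More aspects of Pólya tree distributions for statistical modelling. *Ann. Statist.* **22**, 1161–1176.
- Lenk, P. J. (1988). The logistic normal distribution for Bayesian, nonparametric, predictive densities. *J. Amer. Statist. Assoc.* **83**, 509–516.
- Leonard, T. (1978). Density estimation, stochastic processes and prior information. *J. Roy. Statist. Soc. B* **40**, 113–146.
- Monrad, D. and Rootzén, H. (1995). Small values of Gaussian processes and functional laws of the iterated logarithm. *Probab. Theory Related Fields* **101**, 173–192.
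- Naulet, Z. (2022). Adaptive Bayesian density estimation in sup-norm. *Bernoulli* **28**, 1284–1308.
- Royset, J. O. and Wets, R. J.-B. (2020). Variational analysis of constrained M-estimators. *Ann. Statist.* **48**, 2759–2790.
- Salinetti, G. (2003). New tools for consistency in Bayesian nonparametrics (with discussion). In *Bayesian Statistics 7*. Oxford: University Press.
- Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4**, 10–26.
- Silverman, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. *Ann. Statist.* **10**, 795–810.
- Tokdar, S. T. and Ghosh, J. K. (2007). Posterior consistency of logistic Gaussian process priors in density estimation. *J. Statist. Plann. Inference* **137**, 34–42.
- Walker, S. G. (2004). New approaches to Bayesian consistency. *Ann. Statist.* **32**, 2028–2043.
- Whitt, W. (1979). A note on the influence of the sample on the posterior distribution. *J. Amer. Statist. Assoc.* **74**, 424–426.
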